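# Poisson Factor Models with a Fixed Number of Variables: Optimal Rates and the Arithmetic of the Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood theory for the Poisson factor model with nonrandom factors lets both the sample size $n$ and the number of variables $p$ diverge. This article asks how well the loading space can be estimated when $p$ is fixed. The answer depends on the arithmetic and on the signs of the loadings. Suppose there are $q<p$ factors. For almost every loading space that contains a positive vector, the optimal rate is $n^{-1/2}\exp\{(\log n)^{q/(2p-q)+o(1)}\}$. For almost every other loading space, it is $n^{-1/2}\exp\{(\log\log n)^{2q/(p-q)+o(1)}\}$. One minimum distance estimator attains both rates, and it is root-$n$ consistent at all rational loadings. In contrast, the minimax rate over any open set of loadings is slower than every power of $n$. The number of factors can also be selected consistently, and the upper bounds extend to Poisson factor inverse regression.

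**Keywords:** Diophantine approximation; Factor analysis; Incidental parameters; Poisson mixtures; Sufficient dimension reduction

## 1. Introduction

Many count datasets record a modest number of variables on a very large number of units, as when a small gene panel is measured on millions of cells. The Poisson factor model places the vectors of log-means in a low-dimensional affine subspace. The direction of this subspace, the loading space, describes how the variables move together.

When the factors are treated as fixed parameters, the available theory requires both dimensions of the data matrix to grow (Chen, Fernández-Val, and Weidner 2021; Chen and Li 2022; Liu et al. 2023). In this framework, Wang et al. (2025) used data thinning to select the number of factors, and they introduced an inverse regression version of the model. Their Theorem 3 bounds the error of the loadings by $1/\min(\sqrt n,\sqrt p)$, which they interpret as a blessing of dimensionality. Their Proposition 5 shows that projecting a count vector on the loadings gives a sufficient reduction.

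Read together, these two results raise a question. If the factors have a sufficient statistic, do the loadings need the blessing of dimensionality at all? The classical way to remove incidental parameters (Neyman and Scott 1948) is to condition on such a statistic (Andersen 1970). This works for one Poisson factor with equal loadings (Hausman, Hall, and Griliches 1984). However, counts lie on a lattice, and for almost every loading matrix $L$ the reduction $x\mapsto L^\top x$ is one-to-one on that lattice. Conditioning on it leaves no data.

General results on incidental parameters do not settle the matter. Mixture methods give consistency (Kiefer and Wolfowitz 1956), but smooth Poisson mixing densities can be recovered only at logarithmic rates (Hengartner 1997). Functional differencing (Bonhomme 2012) needs an exact moment condition, and here there is typically none. Approximate moment conditions have been developed by Dhaene and Weidner (2023) and Bonhomme, Jochmans, and Weidner (2026), with a bias that decreases as the number of observations per unit grows. Chamberlain (2010) showed that root-$n$ estimation can be impossible in short binary panels. To our knowledge, the optimal rate for Poisson loadings with fixed $p$ has not been studied.

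In this article, we determine that rate for almost every loading space. The phenomena are already visible with two variables and one factor, where the means satisfy $\lambda_{i2}=e^a\lambda_{i1}^{\gamma}$.

| Loading $\gamma$ | Rate |
|---|---|
| any rational number | $n^{-1/2}$ |
| almost every negative number | $n^{-1/2}\exp\{(\log\log n)^{2+o(1)}\}$ |
| almost every positive number | $n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}$ |
| worst case over any interval | $n^{-o(1)}$ |

Thus the term $1/\sqrt p$ can be removed almost everywhere, at the cost of a factor $n^{o(1)}$, as soon as there is one more variable than there are factors. This cost cannot be avoided, and no polynomial rate holds uniformly.

Several of our tools come from elsewhere. Diophantine properties of a known operator govern the rates of boxcar deconvolution (Johnstone and Raimondo 2004), whereas here they are properties of the unknown parameter. Coman and Poletsky (2010) linked Diophantine approximation to polynomial inequalities on exponential curves. Moment matching and polynomial approximation are standard for mixtures (Wu and Yang 2020). We also use a weighted Markov inequality of Nevai and Totik (1986), and Beurling's (1989) idea of deducing a sampling inequality from a derivative bound.

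## 2. Poisson Factor Model with a Fixed Number of Variables

Fix $1\le q<p$ and put $r=p-q$. We observe independent counts

$$X_{ij}\sim\mathrm{Poisson}(\lambda_{ij}),\qquad \lambda_{ij}=\exp(l_j^\top f_i+\alpha_j),\qquad i\le n,\ j\le p,\tag{1}$$

where the factors $F=(f_1,\dots,f_n)^\top$ are nonrandom. Let $L=(l_1,\dots,l_p)^\top$, and write $|\cdot|$ for the largest absolute entry of a vector or matrix. For a known constant $M\ge8$, we assume the following.

- **(A1)** $L=(I_q,\Gamma^\top)^\top$ and $\alpha=(0_q^\top,a^\top)^\top$, with $\Gamma\in\mathbb R^{r\times q}$ and $a\in\mathbb R^r$.
- **(A2)** $|\Gamma|\le M$, $|a|\le M$, and $|f_i|\le M$ for all $i$.
- **(A3)** The empirical distribution of $f_1,\dots,f_n$ has covariance matrix at least $I_q/M$.

Assumption (A1) is the usual anchoring normalization, which is available whenever the first $q$ rows of $L$ are linearly independent. The loading space is then the graph of $\Gamma$, so our target is $\Gamma\in\mathcal B=[-M,M]^{r\times q}$.

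Let $\Xi$ be the set of triples $\xi=(a,\Gamma,G)$ in which $|a|\le M$, $\Gamma\in\mathcal B$, and $G$ is a distribution on $[-M,M]^q$ with covariance at least $I_q/M$. Write $\lambda_j(f)=\exp(l_j^\top f+\alpha_j)$ and

$$P_\xi(x)=\int\prod_{j=1}^p\frac{e^{-\lambda_j(f)}\lambda_j(f)^{x_j}}{x_j!}\,dG(f),\qquad x\in\mathbb N^p,$$

where $\mathbb N=\{0,1,\dots\}$. Let $\hat P$ be the empirical distribution of the $n$ count vectors. We use the minimum distance estimator (Wolfowitz 1957)

$$\hat\xi=(\hat a,\hat\Gamma,\hat G)\in\arg\min_{\xi\in\Xi}\|\hat P-P_\xi\|_1.\tag{2}$$

A minimizer exists because $\Xi$ is compact and $\xi\mapsto P_\xi$ is continuous. The estimator has no smoothing parameter.

Two properties of the loadings will matter. We call $\Gamma$ *Diophantine* if for each $\eta>0$ there is $c_\eta>0$ such that

$$|L^\top x|\ge c_\eta|x|^{-r/q-\eta}\qquad\text{for all nonzero }x\in\mathbb Z^p.\tag{3}$$

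The second property concerns signs. Let $\mathcal B_+$ consist of those $\Gamma\in\mathcal B$ whose loading space contains a vector with all entries positive. Such a model has a *size factor*, a direction in factor space that raises every mean. Let $\mathcal B_0$ consist of those $\Gamma\in\mathcal B$ whose loading space is orthogonal to a vector with all entries positive. We call such a model *balanced*.

**Proposition 1.** (i) Almost every $\Gamma\in\mathcal B$ is Diophantine.

(ii) The sets $\mathcal B_+$ and $\mathcal B_0$ are disjoint, have positive measure, and cover $\mathcal B$ up to a null set.

(iii) Let $\Gamma$ be Diophantine and fix $a$. If $\psi(X_1)$ is integrable with mean zero for every value of $f_1\in[-M,M]^q$, then $\psi\equiv0$.

By part (iii), there is typically no exact estimating equation that is free of the factors. All proofs are in the supplementary material.

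## 3. Estimating the Loading Space

We say that an estimator $\tilde\Gamma$ *has rate $\delta_n$ at $\Gamma$* if

$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{a,F}\ \mathbb P_{a,\Gamma,F}\big(|\tilde\Gamma-\Gamma|>t\delta_n\big)=0.$$

Here and below, the supremum is over all $(a,F)$ allowed by (A2) and (A3).

### 3.1. Typical Loadings

Define

$$\rho_n^+(\kappa)=n^{-1/2}\exp\{(\log n)^\kappa\},\qquad \rho_n^0(\kappa)=n^{-1/2}\exp\{(\log\log n)^\kappa\},$$

and the critical exponents

$$\kappa_+=\frac{q}{2p-q},\qquad \kappa_0=\frac{2q}{p-q}.$$

**Theorem 1.** Let $\Gamma\in\mathcal B$ be Diophantine. Then $\hat\Gamma$ has rate $\rho_n^+(\kappa)$ at $\Gamma$ for every $\kappa>\kappa_+$. If also $\Gamma\in\mathcal B_0$, then it has rate $\rho_n^0(\kappa)$ for every $\kappa>\kappa_0$. The same rates hold for $\hat a$.

The next theorem shows that neither exponent can be lowered.

**Theorem 2.** Let $\tilde\Gamma$ be any estimator.

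(i) If $0<\kappa<\kappa_+$, then the set of $\Gamma\in\mathcal B_+$ at which $\tilde\Gamma$ has rate $\rho_n^+(\kappa)$ is Lebesgue null.

(ii) If $0<\kappa<\kappa_0$, then the set of $\Gamma\in\mathcal B$ at which $\tilde\Gamma$ has rate $\rho_n^0(\kappa)$ is Lebesgue null.

In particular, no estimator has rate $n^{-1/2}$ on a set of positive measure. The two theorems also quantify the blessing of dimensionality for the loading space, since each added variable lowers $\kappa_+$ and $\kappa_0$. In a typical balanced model with $p>3q$, the loss relative to $n^{-1/2}$ is smaller than every power of $\log n$.

The exponents can be understood informally as follows. The probability of the count vector $x$ reveals a Laplace transform of the factor distribution at the point $L^\top x$. Using all $x$ with $|x|\le D$ inflates the noise by $\exp\{O(D\log D)\}$, and it supplies points with spacing about $D^{-r/q}$. To hide a change in $\Gamma$, a perturbation of the transform must oscillate at this spacing. The admissible perturbations behave like polynomials of degree about $\log n$ that grow slowly on the cone generated by $l_1,\dots,l_p$.

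In a balanced model this cone is all of $\mathbb R^q$, and such polynomials oscillate with frequency at most about $(\log\log n)^2$. With a size factor the cone has a vertex, and at distance $D$ from it the frequency can reach about $(\log n/D)^{1/2}$. Equating these frequencies with $D^{r/q}$ gives $\kappa_0$ and $\kappa_+$.

### 3.2. Rational and Nearly Rational Loadings

The same estimator does better on a dense null set.

**Theorem 3.** If all entries of $\Gamma\in\mathcal B$ are rational, then $\hat\Gamma$ has rate $n^{-1/2}$ at $\Gamma$.

Loadings that are very close to rational ones, on the other hand, are hard to estimate. Put $w_n=(\log\log\log n/\log\log n)^{1/2}$.

**Theorem 4.** (i) There is $c>0$ such that
$$\sup_{\Gamma\in\mathcal B}\sup_{a,F}\mathbb P\big(|\hat\Gamma-\Gamma|>n^{-c/\log\log n}\big)\to0.$$

(ii) For every nonempty open $\mathcal O\subset\mathcal B$ there is $C$ such that, for all large $n$ and every estimator $\tilde\Gamma$,
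$$\sup_{\Gamma\in\mathcal O}\sup_{a,F}\mathbb P\big(|\tilde\Gamma-\Gamma|>n^{-Cw_n}\big)>1/4.$$

(iii) For every estimator, the set of $\Gamma$ at which it has rate $n^{-b}$ for some $b>0$ is of first Baire category.

Hence the minimax rate is $n^{-o(1)}$, even locally. Nearly parametric estimation is typical in the sense of measure and exceptional in the sense of category.

### 3.3. Selecting the Number of Factors

Selection of $q$ does not need a diverging $p$ either, and this follows directly from identifiability. Let $\Xi_k$ denote $\Xi$ with $k$ factors, where $\Xi_0$ has intercepts only. Let $\hat q$ be the smallest $k<p$ with $\min_{\xi\in\Xi_k}\|\hat P-P_\xi\|_1\le n^{-1/4}$, and let $\hat q=p$ if there is no such $k$.

**Proposition 2.** $\mathbb P(\hat q=q)\to1$ uniformly over all parameters satisfying (A1)–(A3).

## 4. Extension to Poisson Factor Inverse Regression

Suppose each sample has a class label $y_i\in\{1,\dots,g\}$. The inverse regression model of Wang et al. (2025) replaces $\alpha$ in (1) by $\alpha+Bs_{y_i}$. We take $s_y\in\mathbb R^{g-1}$ to be the class indicator, with class 1 as the baseline. The target is the dimension-reduction subspace $\mathcal S=\operatorname{span}(L,B)$.

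Within class $y$, absorb the first $q$ entries of $\alpha+Bs_y$ into the factors. This gives model (1) with the common matrix $\Gamma$ and a class-specific intercept $a_y$. Apply (2) to each class. Let $\hat{\mathcal S}$ be spanned by the loading matrix estimated from class 1 and the vectors $(0_q^\top,\hat a_y^\top-\hat a_1^\top)^\top$.

**Corollary 1.** Fix $(\alpha,L,B)$, with $(L,B)$ of full column rank and $\Gamma$ Diophantine. Suppose that each class satisfies (A1)–(A3) and that the class proportions are bounded away from zero. Then the orthogonal projections onto $\hat{\mathcal S}$ and $\mathcal S$ differ by $O_p\{\rho_n^+(\kappa)\}$ for every $\kappa>\kappa_+$. If $\Gamma\in\mathcal B_0$, they differ by $O_p\{\rho_n^0(\kappa)\}$ for every $\kappa>\kappa_0$.

The exponents involve only the number of latent factors, and not the larger dimension of $\mathcal S$.

## 5. Discussion

With a fixed number of variables, the individual factors cannot be estimated consistently. We have shown that the loading space can nevertheless be estimated at a nearly parametric rate for almost all loadings, and we have identified the unavoidable loss. That loss is much larger when the model has a size factor.

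The results have limitations. First, the two bounds in Theorem 4 are both $n^{-o(1)}$ but do not match, and Theorems 1 and 2 do not cover the critical exponents themselves. Second, the constants in Theorems 1 and 3 depend on $\Gamma$, as Theorem 4 shows they must. Third, we estimate the loading space, and not the basis of it that is defined by standardizing the factors. Finally, the optimization in (2) is not convex in $(a,\Gamma)$, and we make no claim about computation or finite sample performance.

## Supplementary Material: Proofs

The positive constants $c$ and $C$ may change from line to line. They may depend on $p$, $M$, the fixed matrix $\Gamma$, and the chosen exponents. In (S1)–(S3) and in Lemmas 1 and 6 they depend only on $p$ and $M$.

We split $x\in\mathbb Z^p$ as $(u,v)\in\mathbb Z^q\times\mathbb Z^r$, and write
$$S(x)=L^\top x=u+\Gamma^\top v.$$
For $x\in\mathbb N^p$, let $x!=\prod_jx_j!$ and $\lambda^x=\prod_j\lambda_j^{x_j}$.

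### A.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (i) For $v\ne0$, the set of $\Gamma\in\mathcal B$ for which $\Gamma^\top v$ is within $|v|^{-r/q-\eta}$ of $\mathbb Z^q$ has measure at most $C|v|^{-r-q\eta}$. This is summable over $v\in\mathbb Z^r$. Also, for almost every $\Gamma$, no $\Gamma^\top v$ with $v\neq0$ lies in $\mathbb Z^q$. The Borel–Cantelli lemma now gives (3) for $v\ne0$, and the case $v=0$ is trivial.

(ii) Two positive vectors cannot be orthogonal, so the sets are disjoint. They contain, respectively, all $\Gamma$ with positive entries and all $\Gamma$ with negative entries. For almost every $\Gamma$, any $q$ rows of $L$ are linearly independent. If such a $\Gamma$ is not in $\mathcal B_+$, Gordan's alternative gives a nonzero $x\ge0$ with $L^\top x=0$. The support of $x$ has more than $q$ elements, so the corresponding rows span $\mathbb R^q$. Some null vector of $L^\top$ therefore equals one at every index outside this support. Adding a small multiple of it to $x$ shows that $\Gamma\in\mathcal B_0$.

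(iii) Consider the signed measure with mass $\psi(x)e^{a^\top v}/x!$ at $S(x)$. Its Laplace transform converges absolutely and vanishes on an open set, so the measure is zero. By (3), $S$ is injective, and hence $\psi\equiv0$. ∎

Let $\xi^*=(a,\Gamma,G_n)$, where $G_n$ is the empirical distribution of the true factors. Then $\hat P(x)$ has mean $P_{\xi^*}(x)\le C^{|x|}/x!$ and variance at most $P_{\xi^*}(x)/n$. Summing the standard deviations over $x$ and using (2), we get

$$\mathbb E\|P_{\hat\xi}-P_{\xi^*}\|_1\le2\,\mathbb E\|\hat P-P_{\xi^*}\|_1\le Cn^{-1/2}.\tag{S1}$$

*Proof of Proposition 2.* The factorial moments of $P_\xi$ are the moments of the bounded vector $\lambda(f)$. Thus $P_\xi$ determines the covariance matrix of $\log\lambda(f)$, which has rank $k$ when $\xi\in\Xi_k$. The sets $\{P_\xi:\xi\in\Xi_k\}$ are therefore disjoint. They are compact in $\ell^1$, so they lie at positive distances from each other. Now apply (S1). ∎

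### A.2. Proofs of Theorem 3 and Theorem 4(i)

In this subsection and the next, $\xi=(a,\Gamma,G)$ and $\xi'=(a',\Gamma',G')$ are elements of $\Xi$ with $\|P_\xi-P_{\xi'}\|_1\le\varepsilon$. We take $\varepsilon$ sufficiently small, and put

$$\ell=\log(1/\varepsilon),\qquad \delta=\max(|a'-a|,|\Gamma'-\Gamma|),\qquad z(f)=a'-a+(\Gamma'-\Gamma)f.$$

Let $d\mu=\exp\{-\sum_j\lambda_j(f)\}\,dG$, and define $\mu'$ in the same way from $\xi'$. Then $\int\lambda^x\,d\mu=x!\,P_\xi(x)$. The covariance condition on $G'$ gives

$$\int\|z\|_2^2\,d\mu'\ge c\delta^2,\qquad\text{while } |z|\le C\delta\text{ on }[-M,M]^q.\tag{S2}$$

Multiplying $P_{\xi'}(x)-P_\xi(x)$ by $x!\,e^{-a^\top v}$ gives, for $x\in\mathbb N^p$,

$$\Big|\int e^{S(x)^\top f+v^\top z}\,d\mu'-\int e^{S(x)^\top f}\,d\mu\Big|\le\varepsilon\,x!\,C^{|x|}.\tag{S3}$$

**Lemma 1.** $\delta\le\exp(-c\ell/\log\ell)$.

*Proof.* All Poisson means lie in a fixed interval $[e^{-C_0},e^{C_0}]$. On this interval, the polynomial $C_0-\sum_{k=1}^D(1-te^{-C_0})^k/k$ is within $Ce^{-cD}$ of $\log t$. Substitute it for each logarithm in
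$$\psi(\lambda)=\|\log\lambda_{(2)}-a-\Gamma\log\lambda_{(1)}\|_2^2,$$
where $\lambda_{(1)}$ and $\lambda_{(2)}$ are the first $q$ and last $r$ coordinates. The result is a polynomial of degree at most $2D$ whose absolute coefficients sum to at most $C^D$. Its integrals under the two models, against $\mu$ and $\mu'$, differ by at most $\varepsilon(2D)!\,C^D$.

Since $\psi=0$ under $\xi$ and $\psi=\|z\|_2^2$ under $\xi'$, (S2) gives $\delta^2\le Ce^{-cD}+\varepsilon(2D)!\,C^D$. Take $D=\lfloor\ell/(4\log\ell)\rfloor$. ∎

**Lemma 2.** If $b\Gamma$ has integer entries for some positive integer $b$, then $\delta\le C\varepsilon$.

*Proof.* Let $\gamma_j$ be the $j$th row of $\Gamma$, and fix $u_0\in\mathbb N^q$ with $u_0\ge b\gamma_j$ for all $j$. For $u\in\mathbb N^q$, the points $(u+u_0,0)$ and $(u+u_0-b\gamma_j,be_j)$ lie in $\mathbb N^p$ and have the same image under $S$. Subtracting the two instances of (S3) gives
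$$\Big|\int e^{(u+u_0)^\top f}(e^{bz_j}-1)\,d\mu'\Big|\le C_u\varepsilon.$$
Given $\eta>0$, each coordinate $f_k$ is uniformly within $\eta$ of a polynomial in $e^{f_k}$. So $z_j$ is within $q\eta\delta$ of a combination of a fixed finite set of functions $e^{u^\top f}$, with coefficients at most $C_\eta\delta$. By (S2),
$$c\delta^2\le\sum_j\int e^{u_0^\top f}z_j(e^{bz_j}-1)\,d\mu'\le C_\eta\delta\varepsilon+C\eta\delta^2.$$
Choose $\eta$ small. ∎

Take $\xi=\xi^*$ and $\xi'=\hat\xi$, and use (S1) with Markov's inequality. Lemma 2 with $\varepsilon=tn^{-1/2}$ proves Theorem 3. Lemma 1 with $\varepsilon=n^{-1/4}$ proves Theorem 4(i).

### A.3. Proofs of Theorem 1 and Corollary 1

The first lemma is a form of the inequality of Nevai and Totik (1986). The second is a standard transference argument (Cassels 1957). We include both proofs.

**Lemma 3.** Let $P$ be a polynomial of degree at most $N$, where $N\ge3$, with $|P(t)|\le e^{A|t|}$ on $\mathbb R$ for some $A>0$. Then, with an absolute constant $C$,
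$$\log|P(w)|\le C+CA|w|\log N\qquad\text{for all }w\in\mathbb C,$$
and $|P'(t)|\le CA\log N$ whenever $|t|\le1/(A\log N)$.

*Proof.* Rescale so that $A=1$. The extremal growth property of Chebyshev polynomials gives $|P(t)|\le e^N(2|t|/N)^N$ for $|t|\ge N$. Hence
$$\int_{|t|>2/N}t^{-2}\log^+|P(t)|\,dt\le C\log N.$$
For nonreal $w$, the value $\log|P(w)|$ is at most the Poisson integral of $\log|P|$ over $\mathbb R$. Put $R=\max(|w|,1/N)$. The range $|t|\le2R$ contributes at most $2R$, and elsewhere the Poisson kernel is at most $4R/t^2$. Thus $\log|P(w)|\le CR\log N$, which gives the first claim. The second follows from Cauchy's estimate. ∎

**Lemma 4.** Let $\Gamma$ be Diophantine and $0<\beta<r/q$. For all large $D$ and every $(s,y)\in\mathbb R^q\times\mathbb R^r$, there is $x=(u,v)\in\mathbb Z^p$ with $|S(x)-s|\le D^{-\beta}$ and $|v-y|\le D/8$.

*Proof.* For $H\ge1$, the lattice $\{(H^{r/q}S(x),v/H):x\in\mathbb Z^p\}$ has determinant one. A nonzero lattice point of norm at most one has $|x|\le CH$, so by (3) its norm is at least $cH^{-\eta}$. By Minkowski's second theorem, the successive minima in the maximum norm have product at most one. The largest is therefore at most $CH^{p\eta}$, and every point of $\mathbb R^p$ is within $CH^{p\eta}$ of the lattice.

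This gives $|S(x)-s|\le CH^{-r/q+p\eta}$ and $|v-y|\le CH^{1+p\eta}$. Take $H=D^{1/(1+2p\eta)}$ with $\eta$ small. ∎

**Lemma 5.** Let $\Gamma$ be Diophantine. If $\kappa>\kappa_+$, then $\delta\le\varepsilon\exp(\ell^\kappa)$ for small $\varepsilon$. If $\Gamma\in\mathcal B_0$ and $\kappa>\kappa_0$, then $\delta\le\varepsilon\exp\{(\log\ell)^\kappa\}$ for small $\varepsilon$.

*Proof. Step 1: reduction to a polynomial.* Put $N=\lceil\ell\rceil$, $\bar\varepsilon=\varepsilon+\delta^2$, and $\exp_N(t)=\sum_{k=0}^Nt^k/k!$. Define

$$Q(s,y)=\frac1{\bar\varepsilon}\Big\{\int \exp_N(s^\top f)(1+y^\top z)\,d\mu'-\int \exp_N(s^\top f)\,d\mu\Big\}.$$

Write $Q(s,y)=Q_0(s)+\sum_{j=1}^ry_jQ_j(s)$, where each $Q_j$ has degree at most $N$.

We have $|e^t-\exp_N(t)|\le e^{-N}e^{e|t|}$ and $|e^t-1-t|\le t^2e^{|t|}$. With (S2) and (S3), these give $|Q(S(x),v)|\le x!\,C^{|x|+1}$ on $\mathbb N^p$. The definition also gives $|Q(S(x),v)|\le e^N\{C(1+|x|)\}^{N+1}$. Together,

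$$\log|Q(S(x),v)|\le C\min(w,N)\log w\qquad\text{if }x\in\mathbb N^p\text{ and }w\ge\max(|x|,2).\tag{S4}$$

For the first claim, take $D=\lceil N^{\kappa_1}\rceil$ with $\kappa_+<\kappa_1<\min(\kappa,1)$. For the second, take $D=\lceil(\log N)^{\kappa_1}\rceil$ with $\kappa_0<\kappa_1<\kappa$. Steps 2 and 3 find a point $s_0$ with $|s_0|\le CD$ such that

$$|Q_j(s_0)|+|\nabla Q_j(s_0)|\le e^{CD\log D},\qquad 1\le j\le r.\tag{S5}$$

Suppose that (S5) holds. In the integrals for $Q_j(s_0)$ and $\nabla Q_j(s_0)$, replacing the truncated exponential by the exponential causes an error of at most $e^{CD}$, because $e^{-N}\le\bar\varepsilon$. So the $\mu'$-integrals of $z_je^{s_0^\top f}$ and $f_kz_je^{s_0^\top f}$ are at most $\bar\varepsilon e^{CD\log D}$ in absolute value. Each $z_j$ is affine with coefficients at most $\delta$, and so (S2) yields
$$e^{-CD}\delta^2\le\int\|z\|_2^2\,e^{s_0^\top f}\,d\mu'\le\delta\,\bar\varepsilon\,e^{CD\log D}.$$
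That is, $\delta\le e^{CD\log D}(\varepsilon+\delta^2)$. Since $D\log D=o(\ell/\log\ell)$, Lemma 1 gives $e^{CD\log D}\delta\le1/2$. Hence $\delta\le2e^{CD\log D}\varepsilon$, which proves both claims.

*Step 2: (S5) for the first claim.* Since $\kappa_+(r/q+1/2)=1/2$, we can choose $\beta\in(0,r/q)$ with $\kappa_1(\beta+1/2)>1/2$. Put
$$Y=[0,2D]^r,\qquad t_0=4(2rM+1)D,\qquad A=\sqrt N(\log N)^2.$$
For $t\ge0$, let
$$\varphi(t)=A(\sqrt t-\sqrt{t_0})_++A(\log N)^2(\sqrt{t_0}-\sqrt t)_+,$$
and let $\Phi(s)=\sum_k\varphi(s_k)$. Let $m$ be the maximum of $|Q(s,y)|e^{-\Phi(s)}$ over $[0,\infty)^q\times Y$, attained at $(s^*,y^*)$. We may assume $m>0$.

We first show that $s_k^*\ge t_0/2$ for every $k$. Vary only $s_k=t$, and divide $Q$ by $m\exp\{\sum_{k'\ne k}\varphi(s^*_{k'})\}$. The resulting polynomial $P$ satisfies $|P(t)|\le e^{\varphi(t)}$ for $t\ge0$, with equality at $s_k^*$. In particular, $|P(t_0+w^2)|\le e^{A|w|}$ for real $w$. Lemma 3 at imaginary $w$ gives $\log|P(t)|\le CA\sqrt{t_0}\log N$ on $[0,t_0]$. For $t\le t_0/2$ and large $N$, this is smaller than $\varphi(t)$, as required.

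Next we move to a lattice point. Apply Lemma 4 at $(s^*,y')$, where $y'$ is the coordinatewise projection of $y^*$ on $[D/8,15D/8]^r$. We obtain $x=(u,v)$ with
$$v\in Y,\qquad |v-y^*|\le D/4,\qquad |S(x)-s^*|\le D^{-\beta}.$$
All coordinates of $S(x)$ are at least $t_0/4$. Hence $u=S(x)-\Gamma^\top v\ge0$, and $x\in\mathbb N^p$.

Write $m^*=me^{\Phi(s^*)}$. The affine function $Q(s^*,\cdot)$ is bounded by $m^*$ on a cube of half-side $D$, so $|Q(s^*,v)|\ge3m^*/4$.

Now substitute $s_k=\zeta_k^2$, and let $\zeta_k^*=(s_k^*)^{1/2}$. As a function of $\zeta\in\mathbb R^q$, the weight $\Phi$ is Lipschitz with constant $A'=qA(\log N)^2$. So $Q(\cdot,v)$ becomes a polynomial of degree at most $2N$ that is bounded by $m^*e^{A'|\zeta-\zeta^*|}$. The point $S(x)$ corresponds to a $\zeta$ with $|\zeta-\zeta^*|\le D^{-\beta-1/2}$, and $A'D^{-\beta-1/2}\log N\to0$. Lemma 3 on the line through $\zeta^*$ and $\zeta$ gives $|Q(S(x),v)-Q(s^*,v)|\le m^*/4$ for large $N$. Therefore
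$$me^{\Phi(s^*)}\le2|Q(S(x),v)|.$$

Apply (S4) with $w=C(D+|s^*|)$. If $|s^*|\le4t_0$, its right side is at most $CD\log D$. Otherwise, for large $N$, it is at most
$$C\sqrt{Nw}\log N\le A\sqrt{|s^*|}/2\le\Phi(s^*).$$
In both cases $m\le e^{CD\log D}$.

Take $s_0=(t_0,\dots,t_0)$, where $\Phi$ vanishes. For $y\in Y$ we have $|Q(s_0,y)|\le m$, and Lemma 3 in the variables $\zeta$ gives $|\nabla_sQ(s_0,y)|\le CmA'\log N$. Taking the difference between $y=e_j$ and $y=0$ proves (S5).

*Step 3: (S5) for the second claim.* Choose $\beta\in(0,r/q)$ with $\kappa_1\beta>2$. Since $\Gamma\in\mathcal B_0$, there is a real vector $(u^\circ,v^\circ)$ with $u^\circ+\Gamma^\top v^\circ=0$ and all entries at least $rM+1$. Put $d(s)=D+|s|$ and $A=A_0\log N$, where $A_0$ is a large constant. Let
$$m=\max_{s\in\mathbb R^q,\ |y|\le1}\big|Q\big(s,d(s)(v^\circ+y)\big)\big|\,e^{-A|s|},$$
attained at $(s^*,y^*)$.

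Suppose that $v=d(\bar s)(v^\circ+y)$ for some $\bar s$ and some $|y|\le1$. For any $s$, we can also write $v=d(s)(v^\circ+\tilde y)$ with $|\tilde y|\le1+C|s-\bar s|$. An affine function bounded by one on the unit cube is bounded by $\max(1,|\tilde y|)$ at $\tilde y$. So, for large $N$,

$$|Q(s,v)|\le me^{A|\bar s|}e^{2A|s-\bar s|}\qquad\text{for all }s\in\mathbb R^q.\tag{S6}$$

Write $d^*=d(s^*)$, and apply Lemma 4 at $(s^*,d^*(v^\circ+7y^*/8))$. We obtain $x=(u,v)$ with $|S(x)-s^*|\le D^{-\beta}$ and $v=d^*(v^\circ+y)$, where $|y|\le1$ and $|y-y^*|\le1/4$. Since $|S(x)|\le d^*$, the vector $u=S(x)+d^*(u^\circ-\Gamma^\top y)$ is nonnegative. Thus $x\in\mathbb N^p$.

As in Step 2, $|Q(s^*,v)|\ge3me^{A|s^*|}/4$. Because $AD^{-\beta}\log N\to0$, Lemma 3 and (S6) with $\bar s=s^*$ give
$$me^{A|s^*|}\le2|Q(S(x),v)|.$$

Apply (S4) with $w=Cd^*$. If $|s^*|\le D$, its right side is at most $CD\log D$. Otherwise it is at most $Cw\log N\le C|s^*|\log N$, with $C$ independent of $A_0$. Taking $A_0\ge C$ gives $m\le e^{CD\log D}$.

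Finally, use (S6) with $\bar s=0$ and Lemma 3. At $v=Dv^\circ$ and at $v=Dv^\circ+e_j$, they bound $|Q(0,v)|+|\nabla_sQ(0,v)|$ by $Cm(\log N)^2$. Taking differences proves (S5) with $s_0=0$. ∎

Theorem 1 follows from (S1) and Lemma 5, with $\xi=\xi^*$, $\xi'=\hat\xi$, and $\varepsilon=tn^{-1/2}$.

For Corollary 1, note that $Bs_y$ and $(0_q^\top,a_y^\top-a_1^\top)^\top$ differ by an element of the loading space. So $L$ and the latter vectors, for $y\ge2$, form a basis of $\mathcal S$. Theorem 1 applies in each class, and the projection onto the column space is locally Lipschitz at a matrix of full column rank.

### A.4. Proof of Theorem 2

For an estimator $\tilde\Gamma$, define
$$\mathcal E_n(\delta)=\Big\{\Gamma\in\mathcal B:\ \sup_{a,F}\mathbb P_{a,\Gamma,F}(|\tilde\Gamma-\Gamma|>\delta)\le1/4\Big\}.$$
This set is closed, by Fatou's lemma. If $\tilde\Gamma$ has rate $\rho_n$ at $\Gamma$ and $\rho_n=o(\delta_n)$, then $\Gamma\in\mathcal E_n(\delta_n)$ for all large $n$.

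Let $U$ be the uniform distribution on $[-1,1]^q$, and let $m_\xi(x)=\int\lambda(f)^x\,dG$.

**Lemma 6.** Fix a sequence $\varepsilon_n=o(n^{-1/2})$. The following holds for all large $n$. Let $\Gamma,\Gamma'\in\mathcal B$, $\xi=(0,\Gamma,G)$, and $\xi'=(0,\Gamma',U)$, where $dG=(1+g)\,dU$ with $|g|\le1/2$ and $\int g\,dU=0$. Suppose that
$$|m_\xi(x)-m_{\xi'}(x)|\le\varepsilon_n(x!)^{1/3}\qquad\text{for all }x\in\mathbb N^p.$$
If $|\Gamma-\Gamma'|>2\delta$, then $\Gamma$ and $\Gamma'$ are not both in $\mathcal E_n(\delta)$.

*Proof.* We have
$$x!\,P_\xi(x)=\sum_{k\in\mathbb N^p}(-1)^{k_1+\dots+k_p}\,m_\xi(x+k)/k!$$
and $(x+k)!\le C^{|x|+|k|}x!\,k!$. Hence $|P_\xi(x)-P_{\xi'}(x)|\le\varepsilon_nC^{|x|+1}(x!)^{-2/3}$. Since $P_{\xi'}(x)\ge C^{-|x|-1}/x!$, the chi-square divergence is at most $C\varepsilon_n^2$. The $n$-fold products are therefore within $o(1)$ in total variation.

These products are the laws of the data when the factors are drawn independently from $G$ and from $U$. Both distributions have covariance at least $I_q/6$, so (A3) holds with probability $1-o(1)$, uniformly in $g$. If both matrices were in $\mathcal E_n(\delta)$, the event $\{|\tilde\Gamma-\Gamma|\le\delta\}$ would have probability at least $3/4-o(1)$ under one product and at most $1/4+o(1)$ under the other. This is a contradiction. ∎

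Let
$$\Omega_N(s)=\prod_{k=1}^q\left[\frac{\sinh\{s_k/(N+1)\}}{s_k/(N+1)}\right]^{N+1}.$$
This is the moment generating function of a distribution on $[-1,1]^q$, and $1\le\Omega_N(s)\le e^{q|s|}$ for real $s$.

**Lemma 7.** Let $\Pi(s)=\sum_kc_ks^k$ be a real polynomial of degree at most $N$ in each variable. There is a function $g$ with $\int e^{s^\top f}g\,dU=\Pi(s)\Omega_N(s)$ for all $s$, and
$$\|g\|_\infty\le\sum_k|c_k|(N+1)^{q+k_1+\dots+k_q}.$$

*Proof.* It suffices to treat a monomial in one variable. With $J=N+1$,
$$s^k\Omega_N(s)=\{J\sinh(s/J)\}^k\,\{\sinh(s/J)/(s/J)\}^{J-k}.$$
This is the Laplace transform of a convolution of $J$ measures on $[-1/J,1/J]$. Of these, $k$ are signed measures of total variation $J$, and $J-k\ge1$ are uniform distributions. The convolution has Lebesgue density at most $J^{k+1}/2$ in absolute value. ∎

**Lemma 8.** Let $\Gamma$ be Diophantine. Suppose that either

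- (i) $\Gamma\in\mathcal B_+$ and $D=\lceil N^{\kappa_1}\rceil$ with $0<\kappa_1<\kappa_+$, or
- (ii) $D=\lceil(\log N)^{\kappa_1}\rceil$ with $0<\kappa_1<\kappa_0$.

Put $\mathcal X=\{x\in\mathbb N^p:|x|\le D\}$. For large $N$, there are real polynomials $\chi_x$, $x\in\mathcal X$, of total degree at most $qN$, with the following properties.

- (a) $\chi_x(S(x))=1$, and $|\chi_x(S(x'))|\le\frac12(D+1)^{-p}$ for $x'\in\mathcal X\setminus\{x\}$.
- (b) $|\chi_x(S(x'))|\le C^{|x'|}(x'!)^{1/4}$ for $x'\in\mathbb N^p\setminus\mathcal X$.
- (c) The absolute coefficients of $\chi_x$ sum to at most $C^N$.

*Proof.* For any $\beta>r/q$ and large $D$, (3) shows that the points $S(x)$, $x\in\mathcal X$, are separated by $h=D^{-\beta}$. Below, $J$ is a large fixed integer.

*Case (i).* Choose $\beta>r/q$ with $\kappa_1(\beta+1/2)<1/2$. The set $\{w:Lw>0\}$ is open and nonempty, so some invertible matrix $V$ makes all entries of $LV$ positive. Then $\sigma(x)=V^\top S(x)$ lies in $[0,C|x|]^q$ for all $x\in\mathbb N^p$. The points $\sigma(x)$, $x\in\mathcal X$, are separated by $ch$.

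With $k=\lfloor N/J\rfloor$, let
$$\mathcal F(\theta)=\left\{\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\right\}^{2J}.$$
This is an even trigonometric polynomial of degree at most $N$. It satisfies $0\le\mathcal F\le1$, and $\mathcal F(\theta)\le(\pi/(k|\theta|))^{2J}$ for $|\theta|\le\pi$. For $t=N\sin^2(\theta/2)$ and $t'=N\sin^2(\theta'/2)$, with $\theta,\theta'\in[0,\pi]$, set
$$\phi_{t'}(t)=\frac{\mathcal F(\theta-\theta')+\mathcal F(\theta+\theta')}{1+\mathcal F(2\theta')}.$$
This is a polynomial in $t$ of degree at most $N$, with $\phi_{t'}(t')=1$ and $0\le\phi_{t'}\le2$ on $[0,N]$. By the extremal properties of Chebyshev polynomials, its absolute coefficients sum to at most $C^N$, and $|\phi_{t'}(t)|\le2(4t/N)^N\le2e^{4t}$ for $t\ge N$.

Suppose that $t,t'\in[0,CD]$ and $|t-t'|\ge ch$. Since $D=o(N)$, we have
$$\pi\ge\theta+\theta'\ge|\theta-\theta'|\ge ch/\sqrt{ND}.$$
Hence $\phi_{t'}(t)\le C(D^{\beta+1/2}/\sqrt N)^{2J}$, which is $o(D^{-p})$ when $J$ is large. The polynomials $\chi_x(s)=\prod_{j\le q}\phi_{\sigma_j(x)}((V^\top s)_j)$ therefore satisfy (a)–(c).

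*Case (ii).* Choose $\beta>r/q$ and $\nu<2$ with $\kappa_1\beta<\nu$, and put $K=(\log N)^\nu$. Then $Kh$ grows like a positive power of $\log N$. With $k_0=\lfloor\sqrt N\rfloor$, let
$$E(t)=\prod_{k_0<k\le k_0^2}(1+\mathrm it/k),\qquad H=\sum_{k_0<k\le k_0^2}\frac1k\sim\tfrac12\log N.$$
For real $t$, comparison of the sums with integrals gives $\log|E(t)|\le\min(2|t|,t^2/k_0)$. Expanding the logarithms gives $|E(t)-e^{\mathrm iHt}|\le Ct^2/k_0$ when $t^2\le k_0$.

Let $Z$ be the mean of $J$ independent uniform variables on $[-1,1]$, and put $\phi(t)=\mathbb E\,E(KZt/H)$. By symmetry, this is a real polynomial of degree at most $N$, and $\phi(0)=1$. For $|t|\le CD$,
$$\phi(t)=\left\{\frac{\sin(Kt/J)}{Kt/J}\right\}^J+O(N^{-1/3}).$$
So $|\phi|\le2$ on this range, and $|\phi(t)|=o(D^{-p})$ for $h\le|t|\le CD$ when $J$ is large. Thus $\chi_x(s)=\prod_{j\le q}\phi(s_j-S_j(x))$ satisfies (a).

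In (b), the arguments of $\phi$ are at most $C|x'|$ in absolute value, and $K/H=o(\log N)$. If $|x'|\le N^{1/5}$, the quadratic bound on $\log|E|$ gives $|\chi_x(S(x'))|\le2$. If $|x'|>N^{1/5}$, the linear bound gives $\log|\chi_x(S(x'))|\le o(1)\,|x'|\log|x'|$. Since $x'!\ge(|x'|/e)^{|x'|}$, (b) follows.

For (c), each linear factor $1+\mathrm iKZ\{s_j-S_j(x)\}/(Hk)$ has absolute coefficients summing to at most 2. ∎

*Proof of Theorem 2.* Take $\kappa_1$ strictly between $\kappa$ and the critical exponent. Put $N=\lfloor\log n/(\log\log n)^2\rfloor$, take $D$ from the corresponding case of Lemma 8, and set
$$\Delta_n=n^{-1/2}e^{D},\qquad \delta_n=n^{-1/2}e^{D/2},\qquad \varepsilon_n=n^{-1/2}e^{-D}.$$
The rate in the theorem is $o(\delta_n)$.

Fix $\Gamma$ as in Lemma 8, and let $\Gamma'\in\mathcal B$ satisfy $|\Gamma'-\Gamma|\le\Delta_n$. Put
$$b_x=\int\big\{e^{(u+\Gamma'^\top v)^\top f}-e^{S(x)^\top f}\big\}\,dU.$$
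Then $b_0=0$ and $|b_x|\le\Delta_nC^{|x|}$.

By (a), the matrix $\{\chi_x(S(x'))\}$ differs from the identity by a matrix whose absolute row and column sums are at most $1/2$. Hence there is $\Pi=\sum_{x\in\mathcal X}c_x\chi_x$, with $|c_x|\le2\Delta_nC^D$, such that
$$(\Pi\,\Omega_{qN})(S(x))=b_x\qquad\text{for }x\in\mathcal X.$$
By (c) and Lemma 7, the corresponding function $g$ satisfies $\|g\|_\infty\le\Delta_nN^{CN}=n^{-1/2+o(1)}$. Also, $\int g\,dU=b_0=0$.

With $\xi$ and $\xi'$ as in Lemma 6, we have $m_\xi(x)-m_{\xi'}(x)=(\Pi\,\Omega_{qN})(S(x))-b_x$. This vanishes on $\mathcal X$. For $|x|>D$ and large $n$, (b) bounds its absolute value by
$$\Delta_nC^{|x|}(x!)^{1/4}\le\varepsilon_n(x!)^{1/3}.$$
So Lemma 6 applies for $n\ge n_0(\Gamma)$, simultaneously for all such $\Gamma'$.

Let $\mathcal Z_k$ be the set of $\Gamma$ as in Lemma 8 for which $n_0(\Gamma)\le k$ and $\Gamma\in\mathcal E_n(\delta_n)$ for all $n\ge k$. For large $n$, no two points of $\mathcal Z_k$ are at a distance in $(2\delta_n,\Delta_n]$. Cover $\mathcal B$ by $C\Delta_n^{-rq}$ cubes of side $\Delta_n$. The set $\mathcal Z_k$ meets each cube in a set of diameter at most $2\delta_n$. Its outer measure is therefore at most $C(\delta_n/\Delta_n)^{rq}$, which tends to zero.

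Every Diophantine $\Gamma$ in the set described by the theorem lies in some $\mathcal Z_k$. Proposition 1(i) completes the proof. ∎

### A.5. Proof of Theorem 4(ii) and (iii)

Choose $\Gamma_0$ in the interior of $\mathcal O$ such that $b\Gamma_0$ has integer entries for some positive integer $b$. Constants may now depend on $\Gamma_0$. Put
$$D=\lceil6\log n/\log\log n\rceil,\qquad K=\lceil1/w_n\rceil,\qquad \eta=n^{-2/K}.$$
Obtain $\Gamma$ and $\Gamma'$ by adding $\eta$ and $(1+\tau)\eta$, respectively, to the $(1,1)$ entry of $\Gamma_0$. The number $\tau\in(0,1)$ is chosen below. Both matrices lie in $\mathcal O$ for large $n$.

We perturb only the distribution of the first factor. The other factors remain independent and uniform, and they multiply $m_\xi(x)$ and $m_{\xi'}(x)$ by a common number that is at most $C^{|x|}$. So we use $U$, $\Omega_N$, and Lemma 7 in dimension one. Write $\mathcal M(t)=\sinh(t)/t$.

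For $|x|\le D$, the first coordinate $\omega$ of $u+\Gamma_0^\top v$ lies in
$$\mathcal W=\{j/b:\ j\in\mathbb Z,\ |j|\le T\},\qquad T=\lceil b(1+rM)D\rceil.$$
Put $N=K(2T+1)$ and $W(s)=\prod_{\omega\in\mathcal W}(s-\omega)^K$. For $\omega\in\mathcal W$, define
$$\Psi_\omega(\zeta)=\frac{\mathcal M\{\omega+(1+\tau)(\zeta-\omega)\}-\mathcal M(\zeta)}{\Omega_N(\zeta)}.$$
On the disc $|\zeta-\omega|\le1/(2b)$ we have $\operatorname{Re}\Omega_N(\zeta)\ge\cos(1/2)$. So $\Psi_\omega$ is holomorphic there, with $|\Psi_\omega|\le\tau C^D$.

Let $\Pi$ be the Hermite interpolant of degree less than $N$ for which $\Pi-\Psi_\omega$ has a zero of order at least $K$ at each $\omega$. It is real. Outside the discs, summing the principal parts of $\Pi/W$ gives
$$\Pi(s)=W(s)\sum_{\omega\in\mathcal W}\frac1{2\pi\mathrm i}\oint_{|\zeta-\omega|=1/(2b)}\frac{\Psi_\omega(\zeta)}{(s-\zeta)W(\zeta)}\,d\zeta.$$
On the circle around $j_0/b$,
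$$\prod_{|j|\le T}|b\zeta-j|\ge2^{-2T-1}(T+j_0)!\,(T-j_0)!\ge(cT)^{2T+1},$$
so $|W(\zeta)|\ge(cT)^N$. On $|s|=2T$ we have $|W(s)|\le(3T)^N$, and hence $|\Pi(s)|\le\tau C^N$. By Cauchy's estimate, the $k$th coefficient of $\Pi$ is at most $\tau C^N(2T)^{-k}$ in absolute value.

Lemma 7 now gives a function $g$ with $\|g\|_\infty\le\tau(C_1K)^N$, for a constant $C_1\ge1$. Choose $\tau=\frac12(C_1K)^{-N}$. Then $|g|\le1/2$ and $\int g\,dU=\Pi(0)=\Psi_0(0)=0$.

For each $\omega\in\mathcal W$, consider the entire function
$$t\mapsto\int e^{(\omega+t)f}(1+g)\,dU-\mathcal M\{\omega+(1+\tau)t\}.$$
It has a zero of order at least $K$ at the origin, and it is bounded by $C^D$ on $|t|\le1$. Evaluating it at $t=\eta v_1$ and using the Schwarz lemma, we find that
$$|m_\xi(x)-m_{\xi'}(x)|\le C^D(\eta D)^K=n^{-2+o(1)}\qquad\text{for }|x|\le D.$$
For $|x|>D$, the difference is at most $C^{|x|}$, and this is at most $n^{-1}(x!)^{1/3}$ because $D\log D\sim6\log n$. Thus Lemma 6 applies with $\varepsilon_n=1/n$.

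Finally, $|\Gamma-\Gamma'|=\tau\eta$, and
$$\log\frac1{\tau\eta}\le\frac{2\log n}K+CKD\log K\le Cw_n\log n.$$
After enlarging $C$, we conclude that $\mathcal O\not\subset\mathcal E_n(n^{-Cw_n})$ for all large $n$. This is part (ii).

Since $w_n\to0$, part (ii) shows that each closed set $\bigcap_{n\ge k}\mathcal E_n(n^{-1/k})$ has empty interior. The union of these sets over $k$ contains every $\Gamma$ at which the estimator has a polynomial rate. This is part (iii). ∎

## References

Andersen, E. B. (1970), "Asymptotic Properties of Conditional Maximum-Likelihood Estimators," *Journal of the Royal Statistical Society*, Series B, 32, 283–301.

Beurling, A. (1989), *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis*, Boston: Birkhäuser.

Bonhomme, S. (2012), "Functional Differencing," *Econometrica*, 80, 1337–1385.

Bonhomme, S., Jochmans, K., and Weidner, M. (2026), "Orthogonal Moments in Likelihood Models," arXiv:2609.31561.

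Cassels, J. W. S. (1957), *An Introduction to Diophantine Approximation*, Cambridge: Cambridge University Press.

Chamberlain, G. (2010), "Binary Response Models for Panel Data: Identification and Information," *Econometrica*, 78, 159–168.

Chen, M., Fernández-Val, I., and Weidner, M. (2021), "Nonlinear Factor Models for Network and Panel Data," *Journal of Econometrics*, 220, 296–324.

Chen, Y., and Li, X. (2022), "Determining the Number of Factors in High-Dimensional Generalized Latent Factor Models," *Biometrika*, 109, 769–782.

Coman, D., and Poletsky, E. A. (2010), "Polynomial Estimates, Exponential Curves and Diophantine Approximation," *Mathematical Research Letters*, 17, 1125–1136.

Dhaene, G., and Weidner, M. (2023), "Approximate Functional Differencing," arXiv:2301.13736.

Hausman, J., Hall, B. H., and Griliches, Z. (1984), "Econometric Models for Count Data with an Application to the Patents–R&D Relationship," *Econometrica*, 52, 909–938.

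Hengartner, N. W. (1997), "Adaptive Demixing in Poisson Mixture Models," *The Annals of Statistics*, 25, 917–928.

Johnstone, I. M., and Raimondo, M. (2004), "Periodic Boxcar Deconvolution and Diophantine Approximation," *The Annals of Statistics*, 32, 1781–1804.

Kiefer, J., and Wolfowitz, J. (1956), "Consistency of the Maximum Likelihood Estimator in the Presence of Infinitely Many Incidental Parameters," *The Annals of Mathematical Statistics*, 27, 887–906.

Liu, W., Lin, H., Zheng, S., and Liu, J. (2023), "Generalized Factor Model for Ultra-High Dimensional Correlated Variables with Mixed Types," *Journal of the American Statistical Association*, 118, 1385–1401.

Nevai, P., and Totik, V. (1986), "Weighted Polynomial Inequalities," *Constructive Approximation*, 2, 113–127.

Neyman, J., and Scott, E. L. (1948), "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16, 1–32.

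Wang, Z., Xu, P., Zhao, H., and Wang, T. (2025), "Data Thinning for Poisson Factor Models and its Applications," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2025.2546577.

Wolfowitz, J. (1957), "The Minimum Distance Method," *The Annals of Mathematical Statistics*, 28, 75–88.

Wu, Y., and Yang, P. (2020), "Polynomial Methods in Statistical Inference: Theory and Practice," *Foundations and Trends in Communications and Information Theory*, 17, 402–586.
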